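# Convergence to Structural Balance in Appraisal Networks: A Short Extremal Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Chen, Friedkin and Dörfler proved that their symmetry-influence-homophily (SIH) dynamics take every finite signed appraisal network to triad-wise structural balance, almost surely and in finite time. Their proof steers the network to balance along a hand-built update sequence. We give a shorter proof that constructs no sequence. Among the states visited infinitely often, take one whose entries have the largest sum. Almost surely, no update can increase an entry of this state, and that alone forces it to be a balanced equilibrium. The only assumption on the random choices is that each possible update has conditional probability bounded away from zero, as it does under uniform sampling. The same argument proves convergence to two-faction balance for the symmetry-influence-opinion-homophily (SIOH) dynamics. We also give a short proof of the same authors' theorem that the two notions of balance agree for bilateral networks satisfying their subchordality conditions.

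## 1 Introduction

**Motivation and problem description.** In Heider's theory [1], three people are at ease when the product of the signs of their relations is positive. Cartwright and Harary [2, 3] related the signs of cycles to the division of a group into two hostile factions. When some relations are absent, the condition on triads is weaker than the existence of two factions, and one may ask which local rules produce each kind of balance.

Mei, Chen, Friedkin and Dörfler [4] answered this with two random processes. Their main theorem [4, Theorem 4.5] says that the SIH dynamics almost surely reach triad-wise balance from any initial network, including one with missing, one-sided or oppositely signed appraisals. They also prove that the SIOH dynamics reach two-faction balance [4, Theorem 4.9], and they give graph conditions under which the two notions agree [4, Theorem 3.10]. Our aim is a simpler proof of the main theorem. We reprove the other two as well.

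**Literature review.** The only earlier proof of the main theorem that we know is the original one. It reduces convergence to reachability in an absorbing Markov chain, and then builds a path to equilibrium in two phases. The first phase removes one-sided links, and one checks that they never return. The second alternates between two kinds of update, each lowering the number of negative links. Convergence is also reduced to reachability for best edge dynamics on complete graphs [5] and for weighted-median opinion dynamics [6]. See [7] for a recent survey of balance dynamics.

Both ingredients of our proof have precedents. The observation that a negative triad can be repaired by making a negative link positive is used in [4] and is present in the local triad dynamics of Antal, Krapivsky and Redner [8]. It is an instance of the principle behind random-walk satisfiability algorithms [9], that a violated constraint contains a variable disagreeing with a fixed solution. Radicchi et al. [10] connect such algorithms with balance. Examining a potential on recurrent states is also standard. Istrate [11] does so with the number of negative triads, which is monotone for his dynamics when each link lies in at most two triads.

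For the static theorem we use the binary cycle space, a classical tool for signed graphs [12, 13]. The condition that triangles span this space is studied for random graphs in [14].

**Contributions.** Firstly, we observe that the equilibria of the SIH dynamics are characterized by one-sided inequalities: if no update can increase an entry, then no update can change an entry. This is as easy to prove as the usual description of the equilibria, and convergence then follows by taking a maximum over a finite set. The update sequence, its two phases, their separate termination arguments and all tracking of the zero pattern become unnecessary.

Secondly, the same two steps give the equilibria and the convergence of the SIOH dynamics.

Thirdly, we prove the equivalence theorem by adding cycles modulo 2, with no case analysis and no connectivity assumption. None of the proofs relies on a result of [4].

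**Organization.** Section 2 fixes the terminology. Section 3 treats the equivalence theorem. Section 4, which is independent of Section 3, treats the two dynamics, and Section 5 concludes. The proofs are in the Appendix, where Parts C and D make up the whole proof of the main theorem.

## 2 Notations and Definitions

Let $V=\{1,\dots,n\}$. An *appraisal matrix* is a matrix $X\in\{-1,0,1\}^{n\times n}$ with zero diagonal. It is *bilateral* if $X_{ij}$ and $X_{ji}$ are always both zero or both non-zero. The undirected graph $G(X)$ on $V$ has a link $\{i,j\}$ whenever $X_{ij}\ne0$ or $X_{ji}\ne0$. Cycles are simple and have at least three nodes. A *triad* is a cycle with exactly three.

**Definition 2.1 (Triad-wise structural balance).** The matrix $X$ is *triad-wise balanced* if it is symmetric and $X_{ij}X_{jk}X_{ki}=1$ for every triad $(i,j,k)$ of $G(X)$.

**Definition 2.2 (Two-faction structural balance).** The matrix $X$ is *two-faction balanced* if some $y\in\{-1,1\}^n$ satisfies
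$$X_{ij}=y_iy_j\quad\text{whenever }X_{ij}\neq0. \tag{1}$$
The factions are $\{i: y_i=1\}$ and $\{i:y_i=-1\}$, and one of them may be empty.

These are the definitions of [4], written in matrix form.

## 3 Relations between the Two Notions of Structural Balance

### 3.1 General relations

We identify a cycle with its set of links and add sets of links modulo 2, that is, by symmetric difference. The next proposition gives the exact condition asked for in the conclusion of [4]. It is a routine consequence of classical signed graph theory [2, 12], and we claim no novelty for it. Appendix A contains a proof.

**Proposition 3.1 (Sums of triads).** For a graph $G$ on $V$, the following are equivalent:

1. every cycle of $G$ is a sum of triads of $G$;
2. triad-wise and two-faction balance are equivalent for all bilateral $X$ with $G(X)=G$.

### 3.2 Conditions for equivalence

A *chord* of a cycle is a link joining two of its non-consecutive nodes. It forms a shorter cycle with each of the two arcs between its ends. A graph is *chordal* if all its cycles other than triads have chords.

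Following [4], a cycle $C$ of $G$ is *subchordal* if some chordal subgraph of $G$ has the same nodes as $C$ and contains its links. A *maximal cyclic subgraph* is the subgraph induced by a set that is maximal under inclusion among the node sets of cycles.

**Theorem 3.2 (Equivalence of the two notions; [4, Theorem 3.10]).** Suppose that every maximal cyclic subgraph of $G$ with more than three nodes has a spanning cycle $C$ such that

1. $C$ is subchordal;
2. each chord of $C$ in $G$ forms a subchordal cycle with at least one of its two arcs.

Then a bilateral $X$ with $G(X)=G$ is triad-wise balanced if and only if it is two-faction balanced.

The proof is in Appendix B.

## 4 Convergence of Appraisal Networks to Structural Balance

Both processes below have finitely many states, and each update rewrites a single entry of the state. A state is an *equilibrium* if no possible update changes it. We call a state a *peak* if no possible update increases one of its entries.

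The distributions of the random choices are left unspecified in [4]. Throughout, we assume only the following.

> **(R)** There is a $\delta>0$ such that, conditionally on the past, each update possible at the current state is performed with probability at least $\delta$.

This holds for uniform choices. More generally, by finiteness, it holds whenever the choices follow fixed distributions, possibly depending on the state, that give every option positive probability.

### 4.1 Convergence to triad-wise structural balance

**Definition 4.1 (SIH dynamics [4]).** At each step, draw an ordered pair $(i,j)$ such that $\{i,j\}$ is a link of $G(X)$. If some $k$ satisfies $X_{ik}X_{jk}\ne0$, draw such a $k$ and apply one of the rules
$$
\begin{aligned}
&\text{(S) symmetry:} && X_{ij}\leftarrow X_{ji},\\
&\text{(I) influence:} && X_{ij}\leftarrow X_{ik}X_{kj},\\
&\text{(H) homophily:} && X_{ij}\leftarrow X_{ik}X_{jk},
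\end{aligned}
$$
with fixed positive probabilities $p_1,p_2,p_3$. If there is no such $k$, apply (S). The zero matrix, which has no link to draw, stays unchanged.

The equivalence of the last two statements below is [4, Proposition 4.4]. Adding the first is what shortens the convergence proof.

**Proposition 4.2 (Equilibrium set).** For the SIH dynamics and any appraisal matrix $X$, the following are equivalent:

1. $X$ is a peak;
2. $X$ is triad-wise balanced;
3. $X$ is an equilibrium.

**Theorem 4.3 (Convergence to triad-wise balance; [4, Theorem 4.5]).** Under (R), the SIH dynamics started from any appraisal matrix almost surely reach a triad-wise balanced equilibrium in finite time.

These are proved in Appendices C and D.

**Remark 4.4.** The zero pattern is delicate to track. The lemma in [4, Appendix E] asserts that initially reciprocated appraisals stay non-zero. However, if $n=3$, $X_{12}=X_{21}=X_{13}=X_{23}=1$ and $X_{31}=X_{32}=0$, then (I) can set $X_{12}$ to $X_{13}X_{32}=0$. The slip is harmless, since the path constructed in [4] works from every matrix. Here the question does not arise, because the order $-1<0<1$ treats one-sided and oppositely signed appraisals alike.

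### 4.2 Convergence to two-faction structural balance

**Definition 4.5 (SIOH dynamics [4]).** The state is a pair $(X,y)$, where $y\in\{-1,1\}^n$ lists the individuals' opinions. Draw $(i,j)$ as in Definition 4.1. If $X_{ij}=0$, apply (S). Otherwise, with fixed positive probabilities $q_1,q_2,q_3$, apply
$$
\begin{aligned}
&\text{(O) opinion update:} && y_i\leftarrow X_{ij}y_j,\\
&\text{(P) person-opinion homophily:} && X_{ij}\leftarrow y_iy_j,
\end{aligned}
$$
or an SIH update of $(i,j)$, respectively. States with $X=0$ stay unchanged.

**Theorem 4.6 (Behavior of the SIOH dynamics; [4, Theorem 4.9]).**

1. A state $(X,y)$ is an equilibrium if and only if $X$ is bilateral and $(X,y)$ satisfies (1). In other words, $X$ is bilateral and two-faction balanced, with the factions given by the opinions.
2. Under (R), the SIOH dynamics started from any state almost surely reach an equilibrium in finite time.

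The proof is in Appendix E.

## 5 Conclusion

Under (R), any finite-state process that rewrites one numerical entry at a time almost surely visits a peak. For the SIH and SIOH dynamics every peak is a balanced equilibrium, and the convergence theorems of [4] follow. The argument does not determine the distribution of the equilibrium reached, nor does it give a sharp estimate of the time needed to reach it.

## Appendix

### A Proof of Proposition 3.1

For symmetric $X$ and a set $F$ of links of $G(X)$, let $\sigma(F)=\prod_{\{i,j\}\in F}X_{ij}$ be the *sign* of $F$. Then $\sigma(F+F')=\sigma(F)\sigma(F')$.

A bilateral $X$ satisfying (1) is symmetric, and each of its cycles has sign $1$, because every $y_i$ on the cycle occurs twice in the product. In particular, $X$ is triad-wise balanced.

*1 ⇒ 2.* It remains to consider a triad-wise balanced $X$. Every cycle is a sum of triads and so has sign $1$. Take a spanning tree with a root in each component of $G$, and let $y_i$ be the sign of the tree path from $i$ to its root. For a link $\{i,j\}$, the tree path from $i$ to $j$ has sign $y_iy_j$. The link either is this path or closes a cycle with it. Hence $X_{ij}=y_iy_j$.

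*2 ⇒ 1.* If a cycle $Z$ is not a sum of triads, some $\mathbb F_2$-linear functional $f$ on sets of links vanishes on all triads and has $f(Z)=1$. Give each link $e$ the sign $(-1)^{f(\{e\})}$ in both directions. The resulting matrix is triad-wise balanced. Since $\sigma(Z)=-1$, it is not two-faction balanced. ∎

### B Proof of Theorem 3.2

A chord expresses a cycle as the sum of two shorter cycles. By induction on length, every cycle of a chordal graph is therefore a sum of triads. Hence so is every subchordal cycle of $G$.

Let $Z$ be a cycle of $G$ with more than three nodes. Its nodes lie in a maximal cyclic subgraph. Let $C$ be the spanning cycle of that subgraph given by the hypothesis. Each link $e\in Z\setminus C$ is a chord of $C$, so it forms a subchordal cycle $C_e$ with an arc of $C$. The set
$$Z+\sum_{e\in Z\setminus C}C_e$$
is contained in $C$ and has even degree at every node, so it is empty or equal to $C$. Thus $Z$ is a sum of subchordal cycles, and hence of triads. Proposition 3.1 now applies. ∎

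### C Proof of Proposition 4.2

*1 ⇒ 2.* Rule (S) is possible in both directions of every link and increases no entry. So $X_{ji}\le X_{ij}\le X_{ji}$, and $X$ is symmetric. A triad with product $-1$ could be labeled so that $X_{ij}=-1$ and $X_{ik}X_{kj}=X_{ik}X_{jk}=1$. Rule (I) would then increase $X_{ij}$, so there is no such triad.

*2 ⇒ 3.* Since $X$ is symmetric, (S) changes nothing. Whenever (I) or (H) is possible, $(i,j,k)$ is a triad, so $X_{ik}X_{kj}=X_{ik}X_{jk}=X_{ij}$.

*3 ⇒ 1.* This is immediate from the definitions. ∎

### D Proof of Theorem 4.3

Let $\mathcal R$ be the set of states visited infinitely often. It is non-empty because the state space is finite.

Almost surely, $\mathcal R$ is closed under possible updates. Indeed, suppose that a possible update takes $s$ to $s'$. By (R), the probability that $s$ is visited at least $m$ times after time $t$, while $s'$ is never visited after time $t$, is at most $(1-\delta)^m$. Let $m\to\infty$ and take the union over the countably many triples $(s,s',t)$.

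Choose a state in $\mathcal R$ whose entries have the largest sum. An update increasing one of its entries would give a state in $\mathcal R$ with a larger sum, so the chosen state is a peak. The trajectory thus almost surely visits a peak, which is a triad-wise balanced equilibrium by Proposition 4.2. ∎

### E Proof of Theorem 4.6

Let $(X,y)$ be a peak. Rule (S) is still possible in both directions of every link, so $X$ is symmetric, as in Appendix C. Suppose that $X_{ij}y_iy_j=-1$. Then one of the three factors is $-1$ and the other two have product $1$. Each factor can be replaced by the product of the other two: $X_{ij}$ by (P) at $(i,j)$, $y_i$ by (O) at $(i,j)$, and $y_j$ by (O) at $(j,i)$. One of these updates would increase an entry. Hence at a peak $X$ is bilateral and (1) holds.

Conversely, suppose that $X$ is bilateral and (1) holds. Then (O) and (P) change nothing. Also, $X$ is symmetric and each triad has product $(y_iy_jy_k)^2=1$, so SIH updates change nothing by Proposition 4.2. Thus $(X,y)$ is an equilibrium.

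Since every equilibrium is a peak, this proves statement 1 and shows that peaks and equilibria coincide. The argument of Appendix D, with the sum taken over the entries of both $X$ and $y$, shows that a peak is almost surely visited. This proves statement 2. ∎
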